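# Minimax Rates for Learning Mixtures of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a mixture of $K$ partially observed linear systems can be learned from $N$ input-output trajectories of length $T$. For the first $L$ Markov parameters of each component, we give a polynomial-time estimator and a matching lower bound. When $T\gtrsim L\ln(1/p)$, where $p$ is the smallest mixture weight, and $N$ exceeds a polynomial threshold, the two bounds agree in all parameters up to universal constants. The estimator reduces the error bound $L^3/\sqrt{NT}+L\rho^{L/2}$ of Rui and Dahleh to $\sqrt{L/(NT)}$, under a weaker non-degeneracy condition. It does not require trajectories long enough to be clustered. Below the clustering length, the optimal error decreases as $T^{-3/2}$ and then as $T^{-1}$, so it is not a function of the total sample size $NT$.

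## 1. Introduction

Time series data often consist of many short records, each produced by one of a few unknown systems. Pooling the records can identify systems that no single record could. If the records were labeled, the accuracy would be governed by the total number of samples. Without labels, it also matters how much each record reveals about its source, and this depends on its length.

In this paper, we quantify this effect for mixtures of linear dynamical systems (MLDS) in the model of Rui and Dahleh (2024). We improve their main result in three ways. First, our estimator has the optimal dependence on the number of Markov parameters and has no truncation bias. Second, it needs the components to be affinely independent, where they need linear independence. Third, we prove a lower bound that also matches in $N$, $T$, the number of components, the smallest weight and the degree of non-degeneracy.

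We discuss earlier work next. Section 2 states the model and Section 3 describes the estimator. Section 4 gives the upper bound (Theorem 4.1) and the lower bound (Theorem 4.2), and interprets them. All proofs are in the Appendix.

### 1.1. Related Work

**Mixtures of linear regression.** Yi et al. (2016) learn linearly independent regression vectors by tensor decomposition. Cao et al. (2026) learn general mixtures of Gaussian regressions in total variation, with a large polynomial sample size. Kong et al. (2020) study batches of independent samples that share a label. They nearly reach the accuracy available with known labels, provided the batches are large enough to be classified. Our subspace step follows theirs.

**Mixtures of linear dynamical systems.** Chen and Poor (2022) treat fully observed systems, and Bakshi et al. (2023) prove polynomial learnability under partial observation. Rui and Dahleh (2024) give explicit bounds in $N$ and $T$ for a tensor method, and Gong and Saxena (2025) combine a tensor method with EM.

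The closest later bound is that of Rui and Dahleh (2025), who cluster least squares estimates. They obtain an error of order $L^{3/2}/\sqrt{NT}$ when $T\gtrsim L^3/\Delta^2$, assuming that $k$-means reaches its global optimum, and they ask for lower bounds. Their $\Delta$ is a pairwise separation, which is a weaker requirement than ours. Their constants involve the residual noise, while ours involve the output level.

**Finite sample bounds for mixture models.** Optimal Wasserstein rates for Gaussian location mixtures with a fixed number of components are due to Wu and Yang (2020) and Doss et al. (2023). Nguyen et al. (2026) track the separation and the smallest weight in the rate of the maximum likelihood estimator. For exchangeable sequences, Wei and Nguyen (2022) show that longer sequences help to estimate the components more than the weights. Our bounds apply to dependent data with unknown noise laws, and their constants do not depend on $K$.

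## 2. Setup

### 2.1. Notation

We write $[K]=\{1,\dots,K\}$, $A'$ for the transpose, $\operatorname{sym}A=(A+A')/2$, and $e_k$ for the standard basis vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The fractional part of $x$ is $\operatorname{frac}(x)$.

The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are universal and fixed. We write $a\lesssim b$ for $a\le Cb$.

For a sequence $g$ in $\mathbb R^m$, let $\|g\|_{H_\infty}=\sup_\theta\|\sum_t g(t)e^{it\theta}\|$. This bounds both the $\ell_2$ norm of $g$ and the operator norm of convolution with $g$. A vector in $\mathbb R^{Lm}$ is read as a sequence of $L$ blocks.

A *metric median* of finitely many points is one of those points that minimizes the radius needed for a ball around it to contain more than half of them (Hsu and Sabato, 2016). If more than half of the points are within $\varepsilon$ of $x$, the triangle inequality puts a metric median within $3\varepsilon$ of $x$.

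### 2.2. Model

**Mixture model.** There are $K\ge2$ impulse responses $g_k=(g_k(1),g_k(2),\dots)$, with $g_k(t)\in\mathbb R^m$ and weights $p_k$. We observe $N$ independent trajectories. Each has a hidden label, equal to $k$ with probability $p_k$, and outputs

$$
y_t=\sum_{j=1}^{t}\big\langle g_k(j),\,u_{t-j}+w^{(1)}_{t-j}\big\rangle+w_t^{(2)},\qquad t\in[T].
$$

The inputs $u_0,\dots,u_{T-1}$ are observed. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on label $k$.

**Objective.** Fix $L\le T$ and put $d=Lm$. We estimate the weights and the vectors $\beta_k=(g_k(1)',\dots,g_k(L)')'\in\mathbb R^d$.

### 2.3. Assumptions

**Dynamics and distributional assumptions.** We scale the data so that $u_t\sim\mathcal N(0,I_m)$. The noises $w_t^{(1)}$ and $w_t^{(2)}$ are centered and subgaussian, with variance proxies $\sigma_1^2$ and $\sigma_2^2$. The label and all input and noise variables are mutually independent. The estimator is given $K$ and a number $\sigma$ such that

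$$
\sigma^2\ge(1+\sigma_1^2)\max_k\|g_k\|_{H_\infty}^2+\sigma_2^2 .
$$

Rui and Dahleh (2024) assume $\|g_k(t)\|\le C_\rho\rho^t$ with $\rho<1$, which gives $\|g_k\|_{H_\infty}\le C_\rho/(1-\rho)$. We do not need geometric decay.

**Mixture assumptions.** For some $p,\Delta>0$, unknown to the estimator,

$$
p_k\ge p,\qquad \operatorname{dist}\big(\beta_k,\ \operatorname{aff}\{\beta_l:l\ne k\}\big)\ge\Delta\qquad\text{for all }k,
$$

where $\operatorname{aff}$ denotes the affine hull. In particular, $K\le 1/p$ and $K\le d+1$.

Rui and Dahleh (2024) assume that the $K$th eigenvalue $\sigma_K$ of $\sum_kp_k\beta_k\beta_k'$ is positive. This implies our condition with $\Delta^2=\sigma_K/\max_kp_k$. To see this, evaluate the quadratic form at the unit vector in the span of the components that is orthogonal to every $\beta_l$ with $l\ne k$. The converse fails, for example, for two systems that differ only in gain.

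Throughout, we use

$$
\tau=\frac{\sigma}{\sqrt T},\qquad \lambda=\frac{\Delta^2}{\tau^2},\qquad \lambda_\circ=\min\big\{\lambda,\sqrt{\lambda T/L}\big\},\qquad \ell=\ln(eNd).
$$

Thus $\lambda=T\Delta^2/\sigma^2$ is the signal-to-noise ratio of one trajectory.

## 3. Method

Assume $T\ge8L$; shorter trajectories are covered by Proposition 4.3. Let $T_0=\lfloor T/4\rfloor$ and $\bar u_t=(u_{t-1}',\dots,u_{t-L}')'$. We reduce each trajectory to four cross-correlations, which we call its *views*:

$$
Z_j=\frac1{T_0-L+1}\sum_{t=jT_0+L}^{(j+1)T_0}y_t\,\bar u_t,\qquad j=0,1,2,3. \tag{3.1}
$$

The views are dependent, but each is unbiased given the earlier ones (Lemma A.2). Bakshi et al. (2023) use causality in the same way for single input-output products. It follows that for any bounded function $\phi$ and any affine functions $f_1,f_2,f_3$,

$$
\mathbb E\Big[\phi(Z_0)\prod_{j=1}^3f_j(Z_j)\Big]=\sum_kp_k\,\mathbb E_k[\phi(Z_0)]\prod_{j=1}^3f_j(\beta_k). \tag{3.2}
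$$

This identity is exact for every $L$, which is why no truncation bias appears.

**Algorithm 1: MLDS estimator.**

1. Compute the views. Form $J=\lceil C\ln(e/\delta)\rceil$ disjoint groups of $5n$ trajectories, where $n=\lfloor N/(5J)\rfloor$.
2. Run Algorithm 2 on each group to obtain $J$ lists of $K$ vectors with weights.
3. Take as reference list a metric median of the lists, under the distance $\min_\pi\max_k\|\hat\beta_k-\tilde\beta_{\pi(k)}\|$, where $\pi$ ranges over permutations.
4. For each vector of the reference list, select the nearest vector in every list. Return a metric median of the selected vectors and a median of their weights.

### 3.1. Estimation by Reweighting

**Motivation.** Let $f_k$ be an affine function that equals $1$ at $\beta_k$ and $0$ at the other components. By (3.2), weighting $Z_3$ by $f_k(Z_1)f_k(Z_2)$ isolates $\beta_k$. Such reweighting was used by Bonhomme et al. (2016). The function $f_k$ can be found from a generalized eigenvalue problem, as in Anandkumar et al. (2012). Its errors enter only at second order, as in tensor power iteration (Anandkumar et al., 2014).

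**Reaching the optimal rate.** We add three steps to this scheme.

- We use the product weight only in the $K-1$ directions along which the components differ. In the other directions one factor suffices, and it has smaller variance.
- We use $Z_0$ to discard trajectories that are unlikely to have label $k$. By (3.2), this selection does not bias the later views.
- We apply a random sawtooth function in the eigenvalue problem. It keeps distant components from adding noise, while preserving the gaps between nearby ones.

Let $C_1$ be the constant of Lemma A.2 and let $C_2$ be sufficiently large. Put $r=20C_1\tau\sqrt K$ and $w=C_2K^{3/2}\ell\tau$.

**Algorithm 2: Reweighting estimator.** Split the group into a set $\mathcal N_1$ of $n$ pairs and sets $\mathcal N_2,\mathcal N_3,\mathcal N_4$ of $n$ trajectories. Write $\operatorname{avg}_i$ for the average over $\mathcal N_i$.

1. *Subspace.* For each pair, let $Y_j$ be the difference of its two $j$th views. Let the columns of $V$ be the top $K-1$ orthonormal eigenvectors of $\hat M=\frac12\operatorname{sym}\operatorname{avg}_1Y_1Y_2'$. Put $\Pi=VV'$ and $z_j=V'Z_j$, and write $z^+=(z',1)'$.

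2. *Affine functions.* Draw $v\sim\mathcal N(0,I_{K-1})$ and $\xi\sim\operatorname{Unif}[0,1]$. Put $\psi=\operatorname{frac}(\langle v,z_0\rangle/w+\xi)$ and
$$
A=\operatorname{sym}\operatorname{avg}_2\,z_1^+z_2^{+\prime},\qquad A_\psi=\operatorname{sym}\operatorname{avg}_2\,\psi\,z_1^+z_2^{+\prime}.
$$
For the $K$ eigenvectors $a_k$ of the problem $A_\psi a=\theta Aa$, define
$$
f_k(z)=\langle a_k,z^+\rangle\,\frac{\langle a_k,\operatorname{avg}_2z_1^+\rangle}{a_k'Aa_k}.
$$

3. *Selection.* Among the points $z_0$ of $\mathcal N_2$, let $o_k$ be a point $o$ that maximizes $\operatorname{avg}_3\mathbb 1\{\|z_0-o\|\le r\}f_k(z_1)f_k(z_2)$. Put
$$
\phi_k=\mathbb 1\{\|z_0-o_k\|\le r\}\;\mathbb 1\big\{|f_k(z_0)-1|\le\tfrac14+10C_1\tau\|\nabla f_k\|\big\}.
$$

4. *Averaging.* Return, for each $k$,
$$
\hat\beta_k=\frac{\operatorname{avg}_4\phi_kf_k(z_1)f_k(z_2)\,\Pi Z_3}{\operatorname{avg}_4\phi_kf_k(z_1)f_k(z_2)}+\frac{\operatorname{avg}_4\phi_kf_k(z_1)\,(I-\Pi)Z_3}{\operatorname{avg}_4\phi_kf_k(z_1)},
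$$
$$
\hat p_k=\operatorname{avg}_4f_k(z_1)f_k(z_2)\big(3-2f_k(z_3)\big).
$$

If a step is undefined, the algorithm returns an arbitrary list. The full estimator uses $\operatorname{poly}(N,T,d)$ arithmetic operations and $O(J)$ symmetric eigendecompositions.

## 4. Analysis

Both bounds are expressed through the function

$$
R(q,x)=\frac{\sigma^2}{qNT}\left[d+\frac{e^{-x}}{q}\Big(\frac d\lambda+\frac K{\lambda^2}\Big)\right].
$$

The first term is the squared error for a component of weight $q$ when labels are known. The second is the cost of hiding the labels. We also put

$$
N_*=1+\frac d\lambda+\frac d{\lambda^2}+\frac1{\lambda^3}.
$$

**Theorem 4.1 (Upper bound).** *Suppose the assumptions of Section 2.3 hold, $T\ge8L$, $\delta\in(0,1)$ and*

$$
N\ge\ln(e/\delta)\,(\ell/p)^{C_0}N_*. \tag{4.1}
$$

*There is a data-dependent permutation $\pi$ such that, for each $k$, the output of Algorithm 1 satisfies with probability at least $1-\delta$*

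$$
\|\hat\beta_{\pi(k)}-\beta_k\|^2\lesssim R(p_k,c\lambda_\circ)\ln\frac e\delta,\qquad
|\hat p_{\pi(k)}-p_k|^2\lesssim\frac{p_k+\lambda^{-2}+\lambda^{-3}}{N}\ln\frac e\delta .
$$

*If also $T\ge L\ln(1/p)$, then $\lambda_\circ$ may be replaced by $\lambda$.*

Replacing $\delta$ by $\delta/K$ gives the bounds for all components simultaneously.

**Theorem 4.2 (Lower bound).** *Let $2\le K\le d$, $p\le1/(2K)$ and $\Delta\le\sigma/40$. Put $r_0=(p/\ln(eL))^{C_3}$. The following hold for all $N\ge1$ and $T\ge L$.*

*(a) For every estimator that returns $K$ vectors, there is a mixture satisfying Section 2.3 for which, with probability at least $1/2$,*

$$
\min_l\|\hat\beta_l-\beta_1\|^2\gtrsim\min\{R(p,C\lambda),\ \Delta^2r_0^2\}.
$$

*(b) For every estimator of the smallest weight, there is such a mixture for which, with probability at least $1/4$, the squared error is at least*

$$
c\min\Big\{\frac{p+e^{-C\lambda}\lambda^{-3}}N,\ p^2r_0^2\Big\}.
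$$

Under (4.1), with $C_0$ large enough, each minimum equals its first term. Hence for $T\ge L\max\{8,\ln(1/p)\}$, the minimax squared error per component, at confidence $3/4$, lies between $cR(p,C\lambda)$ and $CR(p,c\lambda)$. Changing the constant in the exponent amounts to rescaling $T$ by a constant.

The remaining lengths $L\le T<8L$ are covered by a variant of the estimator.

**Proposition 4.3.** *For every $T\ge L$, a polynomial-time estimator satisfies the error bounds of Theorem 4.1 under (4.1), with $T$ replaced by $1$ in the definitions of $\lambda$ and $R$, and with $R(p_k,0)$ in place of $R(p_k,c\lambda_\circ)$.*

The proof of Theorem 4.1 is in Sections A.1 and A.2. Steps 1–3 of Algorithm 2 need only crude bounds, because their errors affect Step 4 at second order. The rate then comes from the variance of Step 4. The proof of Theorem 4.2, in Section A.3, uses one family of mixtures for each term of $R$. These families preserve zero, one and two moments of the mixing distribution.

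**Interpretation of results.** For fixed $m,\sigma,\Delta$ and $p$, Theorem 4.1 gives an error of order $\sqrt{L/(NT)}$. The corresponding bound of Rui and Dahleh (2024) is $L^3/\sqrt{NT}+L\rho^{L/2}$, up to logarithms. Our estimator is also consistent for every fixed $L$.

When the dependence on $\Delta$ and $p$ is kept, the minimax rate has four regimes.

| Signal-to-noise ratio | Order of the minimax error |
|---|---|
| $\lambda\le K/d$ | $\sigma^3\sqrt K\,/\,(p\Delta^2\sqrt N\,T^{3/2})$ |
| $K/d\le\lambda\le1$ | $\sigma^2\sqrt d\,/\,(p\Delta\sqrt N\,T)$ |
| $1\le\lambda\le C\ln(1/p)$ | $\sigma\sqrt{d/(pNT)}\;\big(1+e^{-\Theta(\lambda)}/\sqrt p\big)$ |
| $\lambda\ge C\ln(1/p)$ | $\sigma\sqrt{d/(pNT)}$ |

For a fixed budget $NT$, longer trajectories are therefore better until $T$ is of order $\sigma^2\Delta^{-2}\ln(1/p)$. Beyond that length, hiding the labels costs only a constant factor.

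The weights behave differently. By Theorem 4.2(b), their error does not vanish as $T\to\infty$ with $N$ fixed. Proposition 4.1 of Rui and Dahleh (2024), as stated, implies that it does, so that statement needs a correction. Its reduction to mixed regression requires independent labels, whereas windows of one trajectory share a label.

The threshold (4.1) is necessary up to powers of $\ell/p$, in the following sense. We always have $R(p,C\lambda)\gtrsim\Delta^2(N_*-1)/N$. So if $\lambda\le d$ and $N\le(\ell/p)^{C_0}N_*$, Theorem 4.2 gives an error of at least $\Delta(p/\ell)^C$. If $\lambda>d$, then $N_*\le4$.

**Limitations.** We have not optimized $C_0$, so for large $K$ the threshold may exceed the sample sizes in earlier work. We do not claim optimality for $T<L\max\{8,\ln(1/p)\}$. The bounds for the weights match when $\lambda\le1$, when $\lambda\ge p^{-1/2}$, or when $p$ is bounded below, and leave a gap otherwise.

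## Appendix A

### A.1. Recovery Result for the Reweighting Estimator

Put $\kappa=\ell/p\ge2$, and write $a\lesssim_\kappa b$ for $a\le\kappa^Cb$. This notation absorbs powers of $K$, $1/p$ and $\ell$. The hidden exponents never depend on $C_0$. Define

$$
\omega=\sqrt{\frac{N_*}n},\qquad\zeta=\frac{1+1/\lambda}{\sqrt n},\qquad\gamma=\min\{1,\sqrt\lambda\},\qquad\varepsilon_k^2=\frac NnR(p_k,c\lambda_\circ).
$$

Condition (4.1) gives $\omega\lesssim\kappa^{-C_0/2}$. By choosing $C_0$ last, we can therefore make any quantity that is $\lesssim_\kappa\omega$ smaller than any fixed power of $1/\kappa$.

We will use the inequalities

$$
\zeta/\gamma\lesssim\omega,\qquad\tau\zeta\lesssim\varepsilon_k,\qquad e^{-c\lambda_\circ}\Delta\omega\lesssim\varepsilon_k\lesssim_\kappa\Delta\omega. \tag{A.1}
$$

They follow by treating $\lambda\le1$ and $\lambda\ge1$ separately. Note that $\Delta^2\omega^2=\tau^2(\lambda+d+d/\lambda+\lambda^{-2})/n$, and that $\lambda_\circ\ge\sqrt\lambda$ when $\lambda\ge1$.

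**Proposition A.1.** *Under the hypotheses of Theorem 4.1, fix $k$. With probability at least $0.9$, the output of Algorithm 2 can be ordered so that $\max_l\|\hat\beta_l-\beta_l\|\le\Delta/20$ and*

$$
\|\hat\beta_k-\beta_k\|\lesssim\varepsilon_k,\qquad|\hat p_k-p_k|^2\lesssim(p_k+\lambda^{-2}+\lambda^{-3})/n.
$$

**Proof.** For a trajectory with label $l$, write $E_j=Z_j-\beta_l$. In each step we condition on the randomness of the earlier steps. We exclude nine events in total, each of probability at most $0.01$. Moments of products of views are bounded by Hölder's inequality and Lemma A.2, so independence between views is never used.

**Estimating the subspace.** By (3.2), $\hat M$ has mean

$$
M=\sum_{k<l}p_kp_l(\beta_k-\beta_l)(\beta_k-\beta_l)'.
$$

This is the covariance of the mixing distribution, and it has rank $K-1$.

Its nonzero eigenvalues are at least $s=p\Delta^2/K$. Indeed, let $h_k$ be the gradient of the $k$th barycentric coordinate on $\operatorname{aff}\{\beta_1,\dots,\beta_K\}$. Then $\|h_k\|\le1/\Delta$ and $\sum_kh_k=0$. With $\bar\beta=\sum_kp_k\beta_k$, a unit vector $x$ in the range of $M$ equals $\sum_k\langle h_k,x\rangle(\beta_k-\bar\beta)$. Taking the inner product with $x$ and applying Cauchy–Schwarz gives $1\le x'Mx/s$.

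Let $Q=(M+sI)^{1/2}$. Then $\|Q^{-1}(\beta_k-\beta_l)\|\le1/p$ and $\tau\|Q^{-1}\|\lesssim_\kappa\lambda^{-1/2}$. So for unit $a$ and $q\ge2$,

$$
\|\langle a,Q^{-1}Y_j\rangle\|_{L^q}\lesssim_\kappa q(1+\lambda^{-1/2}),\qquad\big\|\,\|Q^{-1}Y_j\|\,\big\|_{L^q}\lesssim_\kappa q\big(1+\sqrt{d/\lambda}\big).
$$

For $X=Q^{-1}Y_1Y_2'Q^{-1}$, both $\|\mathbb EXX'\|$ and $\|\mathbb EX'X\|$ are therefore $\lesssim_\kappa(1+1/\lambda)(1+d/\lambda)\lesssim N_*$. Taking moments of order $2+\ln n$ shows that the maximum of $\|X\|$ over the $n$ pairs has $L^2$ norm $\lesssim_\kappa1+d/\lambda\le N_*$. By Lemma A.3 and Markov's inequality, with probability $0.99$,

$$
\|Q^{-1}(\hat M-M)Q^{-1}\|\lesssim_\kappa\omega+\omega^2\lesssim\omega.
$$

Lemma A.4 now gives $\|(I-\Pi)M^{1/2}\|\lesssim_\kappa\omega\sqrt s$. Consequently

$$
\|(I-\Pi)(\beta_k-\beta_l)\|\lesssim_\kappa\Delta\omega, \tag{A.2}
$$

and $\|V'x\|\ge\|x\|/2$ on the range of $M$.

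The points $b_k=V'\beta_k$ thus form a simplex in $\mathbb R^{K-1}$, whose barycentric coordinates $\alpha_k$ satisfy $\|\nabla\alpha_k\|\le2/\Delta$. For $l\ne k$, put

$$
D_{kl}=\|b_k-b_l\|\ge\Delta/2,\qquad\gamma_{kl}=\min\{1,D_{kl}/\tau\}\ge\gamma/2.
$$

**Eigenvalue gaps.** Let $\vartheta_k=\operatorname{frac}(\langle v,b_k\rangle/w+\xi)$, which is uniform on $[0,1]$. A Gaussian of standard deviation $x$, reduced modulo one, has density at most $1+1/x$. By a union bound, with probability $0.99$ the following all hold:

- $\|v\|\le20\sqrt K$;
- every $\vartheta_k$ is at distance at least $1/(600K)$ from $\{0,1\}$;
- $|\vartheta_k-\vartheta_l|\ge cK^{-2}\min\{1,D_{kl}/w\}$ for all $k\ne l$.

Fix such $v,\xi$, and let $\theta_k=\mathbb E_k\psi$. Under label $k$, the variable $G=\langle v,V'E_0\rangle/w$ is centered. The difference $\psi-\vartheta_k-G$ is at most $1+|G|$ in absolute value, and it vanishes unless $|G|\ge1/(600K)$. By Lemma A.2, this last event has probability $\lesssim e^{-cC_2\ell}\le N^{-2}$.

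Cauchy–Schwarz then gives $|\theta_k-\vartheta_k|\lesssim1/N\le\zeta\lesssim\omega\gamma$. This is negligible compared with the gaps between the $\vartheta_k$, so

$$
\gamma_{kl}\lesssim_\kappa|\theta_k-\theta_l|. \tag{A.3}
$$

**Estimating the affine functions.** Let $B=[b_1^+,\dots,b_K^+]$, so that $B^{-1}z^+=(\alpha_l(z))_{l\in[K]}$. Let $\mathbf p$ be the vector of weights, $P=\operatorname{diag}(p_k)$ and $\Theta=\operatorname{diag}(\theta_k)$. Write

$$
B^{-1}\operatorname{avg}_2z_1^+=\mathbf p+F_1,\quad B^{-1}A(B')^{-1}=P+F_2,\quad B^{-1}A_\psi(B')^{-1}=P\Theta+F_3.
$$

The $F_i$ are centered, by (3.2). Since $\|\alpha_l(z_j)\|_{L^4}\lesssim1+\lambda^{-1/2}$, Chebyshev's inequality gives $\max_i\|F_i\|\lesssim_\kappa\zeta$ with probability $0.99$. In particular, $A$ is positive definite.

With $t=B'a$, the eigenvalue problem becomes $(P\Theta+F_3)t=\hat\theta(P+F_2)t$. Its Rayleigh quotient differs uniformly by $\lesssim_\kappa\zeta$ from $t'P\Theta t/t'Pt$. By the Courant–Fischer theorem, the eigenvalues can be ordered so that $|\hat\theta_k-\theta_k|\lesssim_\kappa\zeta$.

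Let $t$ be a unit eigenvector for $\hat\theta_k$. Its coordinates satisfy

$$
p_l(\theta_l-\hat\theta_k)t_l=\big((\hat\theta_kF_2-F_3)t\big)_l .
$$

By (A.1) and (A.3), we get $|t_l|\lesssim_\kappa\zeta/\gamma_{kl}$ for $l\neq k$. Choosing the sign of $t$, we also have $|t_k-1|\lesssim_\kappa\zeta/\gamma$. By definition,

$$
f_k(b_l)=t_l\,\frac{t'(\mathbf p+F_1)}{t'(P+F_2)t},
$$

and the fraction differs from $1$ by $\lesssim_\kappa\zeta/\gamma$. Hence the errors $\eta_{kl}=f_k(b_l)-\mathbb 1\{k=l\}$ satisfy

$$
|\eta_{kk}|\lesssim_\kappa\zeta/\gamma,\qquad|\eta_{kl}|\lesssim_\kappa\zeta/\gamma_{kl}\quad(l\ne k). \tag{A.4}
$$

For large $C_0$, all of them are at most $p/100$. Since $f_k=\sum_lf_k(b_l)\alpha_l$, it follows that $\|\nabla f_k\|\le3/\Delta$.

From now on, write $x_j=f_k(z_j)$. Under label $l$, for each fixed $q$,

$$
\|x_j\|_{L^q}\lesssim|f_k(b_l)|+\lambda^{-1/2}\lesssim1+\lambda^{-1/2}. \tag{A.5}
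$$

**Selection.** Markov's inequality gives $\mathbb P_k(\|z_0-b_k\|>r/2)\le0.01$. So with probability at least $1-K(1-0.99p)^n\ge0.99$, every $b_k$ has a candidate from $\mathcal N_2$ within distance $r/2$. The ball of radius $r$ around this candidate has $\mathbb P_k$-probability at least $0.99$.

By (3.2), the mean of the objective at $o$ is within $p_k/20$ of $p_k\mathbb P_k(\|z_0-o\|\le r)$. By symmetrization and the maximal inequality for $n$ Rademacher sums, the largest deviation from the mean, over the candidates, has expectation

$$
\lesssim\sqrt{\ln(2n)\,\mathbb E[x_1^2x_2^2]/n}\lesssim_\kappa\zeta .
$$

With probability $0.99$, this deviation is at most $p/20$ for every $k$. The maximizer then satisfies $\mathbb P_k(\|z_0-o_k\|\le r)\ge0.79$, which forces $\|o_k-b_k\|\le3r/2$.

Put $q_l=\mathbb E_l\phi_k$. Under label $k$, the second indicator in $\phi_k$ vanishes with probability at most $0.01$, by Chebyshev's inequality. Under a label $l\ne k$, and for $\lambda$ above a universal constant, it can equal one only if $|\langle\nabla f_k,V'E_0\rangle|\ge1/2$. Lemma A.2 therefore gives

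$$
q_k\ge0.78,\qquad q_l\lesssim e^{-c\lambda_\circ}\quad(l\ne k). \tag{A.6}
$$

For bounded $\lambda$, the second inequality is trivial. Under a label $l\neq k$, the first indicator and the triangle inequality give

$$
\phi_kD_{kl}\le\phi_k\big(\|V'E_0\|+5r/2\big). \tag{A.7}
$$

Taking expectations, we obtain $q_lD_{kl}\lesssim\min\{D_{kl},\tau\sqrt K\}\lesssim_\kappa\tau\gamma_{kl}$.

**Averaging.** Define

$$
U=\phi_kx_1x_2\,\Pi(Z_3-\beta_k),\qquad W=\phi_kx_1(I-\Pi)(Z_3-\beta_k).
$$

Then

$$
\hat\beta_k-\beta_k=\frac{\operatorname{avg}_4U}{\operatorname{avg}_4\phi_kx_1x_2}+\frac{\operatorname{avg}_4W}{\operatorname{avg}_4\phi_kx_1}.
$$

By (3.2) and (A.6), both denominators have mean at least $0.7p_k$. Their standard deviations are $\lesssim\zeta$. With probability $0.99$, they are at least $p_k/2$ for every $k$.

We first bound the means of $U$ and $W$. Label $k$ contributes nothing to either, by (3.2). Using (A.1), (A.2), (A.4), (A.6) and (A.7),

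$$
\|\mathbb EU\|\le\sum_{l\ne k}p_lq_l\eta_{kl}^2D_{kl}\lesssim_\kappa\max_{l\ne k}\frac{\tau\zeta^2}{\gamma_{kl}}\lesssim\omega\varepsilon_k,
$$

$$
\|\mathbb EW\|\le\sum_{l\ne k}p_lq_l|\eta_{kl}|\,\|(I-\Pi)(\beta_l-\beta_k)\|\lesssim_\kappa e^{-c\lambda_\circ}\Delta\omega^2\lesssim\omega\varepsilon_k .
$$

For large $C_0$, both are at most $p_k\varepsilon_k$.

We next bound the second moments, now with universal constants. Under label $k$, (A.5) gives

$$
\mathbb E_k\|U\|^2\lesssim(1+\lambda^{-2})K\tau^2,\qquad\mathbb E_k\|W\|^2\lesssim(1+\lambda^{-1})d\tau^2 .
$$

Under a label $l\ne k$, we use (A.7) for $U$. For $W$, we use that the left side of (A.2) is at most $\Delta=\tau\sqrt\lambda$. Separating $\phi_k$ by Cauchy–Schwarz gives

$$
\mathbb E_l\|U\|^2\lesssim\sqrt{q_l}\,(1+\lambda^{-2})K\tau^2,\qquad\mathbb E_l\|W\|^2\lesssim\sqrt{q_l}\,(1+\lambda^{-1})(d+\lambda)\tau^2 .
$$

Now sum over the labels. For $\lambda\le1$, every term is $\lesssim\tau^2(d/\lambda+K/\lambda^2)$. For $\lambda\ge1$, label $k$ contributes $\lesssim p_kd\tau^2$, and for the other labels powers of $\lambda$ are absorbed by decreasing $c$ in (A.6). In both cases,

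$$
\mathbb E\|U\|^2+\mathbb E\|W\|^2\lesssim\tau^2\Big[p_kd+e^{-c\lambda_\circ}\Big(\frac d\lambda+\frac K{\lambda^2}\Big)\Big]=np_k^2\varepsilon_k^2 .
$$

Both numerators therefore have mean square $\lesssim p_k^2\varepsilon_k^2$. By Markov's inequality, $\|\hat\beta_k-\beta_k\|\lesssim\varepsilon_k$ outside an event of probability $0.01$. Outside another such event, every $l$ satisfies $\|\hat\beta_l-\beta_l\|\lesssim\sqrt K\varepsilon_l\lesssim_\kappa\Delta\omega$. For large $C_0$, these errors are at most $\Delta/20$.

**Weights.** The polynomial $3x^2-2x^3$ fixes $0$ and $1$, and its derivative vanishes at both points. By (3.2) and (A.4), the bias of $\hat p_k$ is

$$
\lesssim\max_l\eta_{kl}^2\lesssim_\kappa\omega\,\zeta/\gamma\lesssim_\kappa\omega\sqrt{(p_k+\lambda^{-3})/n}.
$$

By (A.5) and $|\eta_{kl}|\le p/100$, each summand of $\hat p_k$ has second moment $\lesssim p_k+\lambda^{-2}+\lambda^{-3}$. Chebyshev's inequality completes the proof. ∎

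### A.2. Proof of Theorem 4.1

Let $\pi$ be an optimal matching between the true components and the reference list. Fix $k$, and call a group good if the conclusion of Proposition A.1 holds for it. The groups are independent. By Hoeffding's inequality, more than half of them are good with probability at least $1-\delta$.

On this event, the reference list is within $3\Delta/20$ of the true list. Distinct components are at least $\Delta$ apart. Hence in every good list, the vector nearest to reference vector $\pi(k)$ is the estimate of $\beta_k$. The two medians then satisfy the bounds of Proposition A.1 up to a constant factor. Since $N/n\lesssim\ln(e/\delta)$, the stated bounds follow.

Finally, suppose $T\ge L\ln(1/p)$, and assume without loss of generality that $c\le1$. If $\lambda\le T/(c^2L)$, then $\lambda_\circ\ge c\lambda$. Otherwise $\lambda\geq1$ and $c\lambda_\circ\ge T/L\ge\ln(1/p)$, so the bracket in $R(p_k,c\lambda_\circ)$ is $\lesssim d$. In both cases, $R(p_k,c\lambda_\circ)\lesssim R(p_k,c^2\lambda)$. ∎

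### A.3. Proof of Theorem 4.2

We use systems with $g_k(t)=0$ for $t>L$, no process noise, and $\mathcal N(0,\sigma^2/4)$ measurement noise. The base mixture is

$$
\beta_k=2\Delta e_k,\qquad p_1=2p,\qquad p_l=\frac{1-2p}{K-1}\ge2p\quad(l\ge2).
$$

We perturb it by a parameter $t\in\mathbb R^D$ with $\|t\|\le\varrho\le r_0$. Let $P_t$ be the law of one trajectory. Throughout, $C_3$ is sufficiently large.

**Family 1.** Take $D=d$ and $\beta_1(t)=\beta_1+\Delta t$.

**Family 2.** Take $D=d$, $\beta_1(t)=\beta_1+\Delta t$ and $\beta_2(t)=\beta_2-(p_1/p_2)\Delta t$. This preserves the first moment of the mixing distribution.

**Family 3.** Take $D=K-1$ and $t=(t_2,\dots,t_K)$. Define the $K\times K$ orthogonal matrix

$$
O(t)=\exp\Big(\sum_{l\ge2}t_l\sqrt{p_1/p_l}\,(e_1e_l'-e_le_1')\Big),
$$

and set

$$
\sqrt{p_k(t)}=\sum_lO_{kl}(t)\sqrt{p_l},\qquad\sqrt{p_k(t)}\,\beta_k(t)=\sum_lO_{kl}(t)\sqrt{p_l}\,\beta_l .
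$$

By orthogonality, this preserves the total mass and the first two moments. The matrix in the exponential has norm at most $\|t\|$. So on $\|t\|\le r_0$ we have $p_k(t)\ge p$, and the first two derivatives of $p_k(t)$ and $\beta_k(t)/\Delta$ are bounded by $p^{-C}$. At $t=0$, the only nonzero first derivatives are

$$
\partial_lp_1=2p_1,\quad\partial_lp_l=-2p_1,\quad\partial_l\beta_1=\beta_l-\beta_1,\quad\partial_l\beta_l=\frac{p_1}{p_l}(\beta_l-\beta_1). \tag{A.8}
$$

Since $\|\sum_lt_l(\beta_l-\beta_1)\|\ge2\Delta\|t\|$, the bound on second derivatives gives

$$
\|\beta_1(t)-\beta_1(\tilde t)\|\ge\Delta\|t-\tilde t\|. \tag{A.9}
$$

This inequality also holds in Families 1 and 2.

**The priors.** In Family 3, let $t$ be uniform on the ball of radius $\varrho$. In Families 1 and 2, let $t$ be uniform on the part of that ball where $\|t\|_{H_\infty}\le1$.

This part has at least half of the volume. Indeed, the blocks of a uniform point of the ball have independent random signs. Its Fourier sum at a fixed frequency therefore exceeds $1/2$ in norm with probability $\lesssim e^{-c/\varrho^2}$. The sum is $L^{3/2}$-Lipschitz in the frequency, so a union bound over $CL^2$ frequencies proves the claim.

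On the support of each prior, $\|\beta_k(t)\|_{H_\infty}\le3\Delta$. For Family 3, this follows from the $\ell_1$ norm, because the perturbation has at most $K$ nonzero coordinates. Moreover, the matrix with columns $\beta_k(t)$ has smallest singular value at least $\Delta$. All these mixtures thus satisfy Section 2.3.

**Divergences.** We claim that $\mathbb E_t\operatorname{KL}(P_t\|P_0)\le I_i\varrho^2$ in Family $i$, where

$$
I_1=Cp\lambda,\qquad I_2=Cp^2\lambda^2e^{C\lambda},\qquad I_3=Cp^2\lambda^3e^{C\lambda}.
$$

In Family 1, revealing the label can only increase the divergence. It is therefore at most $2p_1T\Delta^2\|t\|^2/\sigma^2$.

For Families 2 and 3, apply Lemma A.5 with $\nu=2$ and $\nu=3$, respectively. It gives

$$
\operatorname{KL}(P_t\|P_0)\le\sum_jp_j\|H_j(t)-H_j(0)\|^2,\qquad H_j(t)=\sum_kp_k(t)\,\Psi_\nu(\beta_k(t)-\beta_j).
$$

In Family 2, the first-derivative bound of that lemma gives $\|H_j(t)-H_j(0)\|\lesssim p\lambda e^{C\lambda}\|t\|$, as required.

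In Family 3, put $\Lambda=\lambda^{3/2}e^{C\lambda}$. By (A.8) and Lemma A.5, $\|\partial_lH_j(0)\|\lesssim p\Lambda$, and the second derivative of $H_j$ is bounded by $p^{-C}\Lambda$. The coordinates of $t$ are centered and uncorrelated. Taylor's formula thus gives

$$
\mathbb E_t\|H_j(t)-H_j(0)\|^2\lesssim\sum_l\mathbb E[t_l^2]\,p^2\Lambda^2+p^{-2C}\Lambda^2\varrho^4\lesssim p^2\Lambda^2\varrho^2 .
$$

This proves the claim. The same bound holds at the single point $t=-\varrho e_2$.

**Proof of (a).** We use the volume form of Fano's inequality (Duchi and Wainwright, 2013). In Family $i$, take $\varrho^2=\min\{r_0^2,D/(NI_i)\}$. The mutual information between $t$ and the data is then at most $D$.

Let $\varepsilon=e^{-4}\Delta\varrho/8$, and fix any $K$ vectors. By (A.9), the set of $t$ for which one of them is within $\varepsilon$ of $\beta_1(t)$ is covered by $K$ balls of radius $2\varepsilon/\Delta$. Since $K\le D+1$, its prior probability is at most $2K(e^{-4}/4)^D\le e^{-4D}$.

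Apply data processing to the event that the estimator has error at most $\varepsilon$. Its probability $\mathsf p$ satisfies $4D\,\mathsf p-\ln2\le D$, so $\mathsf p<1/2$. Some mixture in the family therefore has error above $\varepsilon$ with probability at least $1/2$.

For the three families, $\Delta^2D/(NI_i)$ is of order

$$
\frac{\tau^2d}{pN},\qquad\frac{\tau^2d\,e^{-C\lambda}}{p^2N\lambda},\qquad\frac{\tau^2Ke^{-C\lambda}}{p^2N\lambda^2}.
$$

These three quantities sum to $R(p,C\lambda)$. Choosing the largest proves (a).

**Proof of (b).** We compare the base mixture with two alternatives. The first moves weight $p\varrho$ from component 1 to component 2. Revealing the label shows that its divergence is $\lesssim p\varrho^2$. The second is Family 3 at $t=-\varrho e_2$, whose divergence is at most $I_3\varrho^2$. Each alternative lowers the smallest weight by at least $cp\varrho$.

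For each, take the largest $\varrho\le r_0$ for which $N$ times the divergence bound is at most $1/2$. By Pinsker's inequality, the two laws of the data are then within $1/2$ in total variation. Under one of them, the error is at least $cp\varrho/2$ with probability at least $1/4$. The better of the two alternatives gives (b). ∎

### A.4. Proof of Proposition 4.3

We use the single-window statistics $S_i=y_L^{\,i}\operatorname{He}_i(\bar u_L)/i!$ for $i\le3$, where $\operatorname{He}_i$ is the $i$th Hermite tensor, as in Yi et al. (2016). Gaussian integration by parts gives $\mathbb E_kS_i=\beta_k^{\otimes i}$.

Run Algorithm 2 with $\tau=\sigma$, $\psi=\langle v,z_0\rangle/\sigma$ and $\phi_k=1$, omitting Step 3. Every statistic is then built from products $\prod_j(\langle h_j,Z_j\rangle+c_j)$ of at most three distinct views of a trajectory. Expand each product, and replace every tensor product of $i$ views by $S_i$. The result has mean $\prod_j(\langle h_j,\beta_k\rangle+c_j)$ under label $k$. Its $L^q$ norm is $\lesssim q^3\prod_j(\sigma\|h_j\|+|c_j|)$.

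Now $\|\beta_k\|\le\sigma$, so $\lambda=\Delta^2/\sigma^2\le4$ and all exponential factors in Section A.1 are of constant order. We check the bounds used there.

- *Subspace.* Each summand of $\hat M$ combines the matrices $S_2$ of a pair and the outer products of its vectors $S_1$. It has matrix variance $\lesssim d\sigma^4$, and its operator norm has $L^q$ norm $\lesssim q^2d\sigma^2$. Since $\|Q^{-1}\|^2\le1/s$, Lemma A.3 gives the same bound as before.
- *Gaps.* Here $\theta_k=\langle v,b_k\rangle/\sigma$ exactly. With probability $0.99$, we have $|\theta_k|\lesssim_\kappa1$, and Gaussian anti-concentration gives (A.3).
- *Affine functions.* The slope $h$ and intercept $c$ of each $\alpha_l$ satisfy $\sigma\|h\|+|c|\lesssim\lambda^{-1/2}$. Hence $\|F_i\|\lesssim_\kappa\zeta$ with probability $0.99$, and (A.4) follows. The same bound on slope and intercept then holds for $f_k$.
- *Averaging.* Here $q_l=1$ and $D_{kl}\le2\tau\gamma_{kl}$, so the bias bounds are unchanged. The $L^q$ bound gives $\mathbb E\|U\|^2\lesssim K\tau^2/\lambda^2$ and $\mathbb E\|W\|^2\lesssim d\tau^2/\lambda$. The summand of $\hat p_k$ has second moment $\lesssim\lambda^{-3}$.

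Proposition A.1 therefore holds for this variant, and the median argument of Section A.2 applies. ∎

### A.5. Lemma for the Views

**Lemma A.2.** *Let $T\ge8L$. Under label $k$, the errors $E_j=Z_j-\beta_k$ satisfy $\mathbb E_k[E_j\mid Z_0,\dots,Z_{j-1}]=0$. For unit $a$, $q\ge2$ and $x>0$,*

$$
\|\langle a,E_j\rangle\|_{L^q}\lesssim\tau\big(\sqrt q+q\sqrt{L/T}\big),\qquad\mathbb P_k\big(|\langle a,E_j\rangle|\ge x\tau\big)\lesssim e^{-c\min\{x^2,\;x\sqrt{T/L}\}}.
$$

*In particular, $\|\langle a,E_j\rangle\|_{L^2}\le C_1\tau$ for a universal $C_1$, and the projection of $E_j$ on a fixed $i$-dimensional subspace has $L^q$ norm $\lesssim q\tau\sqrt i$.*

**Proof.** Condition on the label, all noise variables, and the inputs before time $jT_0$. This determines the earlier views. For $t$ in the sum (3.1), the vector $\bar u_t$ remains standard Gaussian and is independent of $y_t-\langle\beta_k,\bar u_t\rangle$. The conditional mean of $y_t\bar u_t$ is therefore $\beta_k$.

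Put $h=T_0-L+1\ge T/8$, and stack the inputs and outputs into vectors $u$ and $y$. Then $h\langle a,Z_j\rangle=y'Au$, where $(Au)_t=\langle a,\bar u_t\rangle$ for $t$ in the sum and $(Au)_t=0$ otherwise. We have $\|A\|_F=\sqrt h$ and $\|A\|\le\|a\|_{H_\infty}\le\sqrt L$.

Also $y=Gu+\tilde w$, where $\|G\|\le\sigma$. The vector $\tilde w$ is centered, independent of $u$, and subgaussian with variance proxy $\lesssim\sigma^2$.

The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), in moment form, states that $\|u'Fu-\operatorname{Tr}F\|_{L^q}\lesssim\sqrt q\|F\|_F+q\|F\|$. For $F=G'A$, the right side is at most $\sigma(\sqrt{qh}+q\sqrt L)$. For the noise term, conditioning on $u$ and using Gaussian concentration gives

$$
\|\tilde w'Au\|_{L^q}\lesssim\sigma\sqrt q\,\big\|\,\|Au\|\,\big\|_{L^q}\lesssim\sigma\sqrt q\,\big(\sqrt h+\sqrt{qL}\big).
$$

Dividing by $h$ proves the moment bound. The tail bound follows from Markov's inequality, and the projection bound from Minkowski's inequality. ∎

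### A.6. Lemmas for Estimating the Subspace

**Lemma A.3 (Tropp, 2016, Theorem I).** *Let $X_i$ be independent centered $d\times d$ random matrices, and let $\mathsf v=\max\{\|\sum_i\mathbb EX_iX_i'\|,\|\sum_i\mathbb EX_i'X_i\|\}$. Then*

$$
\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|^2\Big)^{1/2}\lesssim\sqrt{\mathsf v\ln(2d)}+\ln(2d)\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.
$$

**Lemma A.4.** *Let $M\succeq0$ have rank $K-1$ and nonzero eigenvalues at least $s>0$. Put $Q=(M+sI)^{1/2}$. Suppose $\hat M$ is symmetric and $\|Q^{-1}(\hat M-M)Q^{-1}\|\le\epsilon\le1/5$. Then the projection $\Pi$ on the top $K-1$ eigenvectors of $\hat M$ satisfies $\|(I-\Pi)M^{1/2}\|\le4\epsilon\sqrt s$.*

**Proof.** If $d=K-1$, there is nothing to prove. Otherwise, let the columns of $V_\perp$ be the remaining eigenvectors, so that $\hat MV_\perp=V_\perp D$ with $D$ diagonal. Since

$$
-\epsilon sI\preceq\hat M\preceq(1+\epsilon)M+\epsilon sI,
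$$

we have $\|D\|\le\epsilon s$. Put $x=\|M^{1/2}V_\perp\|$, and consider the identity

$$
Q^{-1}MV_\perp=Q^{-1}V_\perp D-\big[Q^{-1}(\hat M-M)Q^{-1}\big]QV_\perp .
$$

The left side has norm at least $x/\sqrt2$, because $M^2(M+sI)^{-1}\succeq M/2$. The right side has norm at most $\epsilon\sqrt s+\epsilon(x+\sqrt s)$. Rearranging gives $x\le4\epsilon\sqrt s$. ∎

### A.7. Divergence Between Mixtures with Matching Moments

The last lemma adapts the moment expansion for Gaussian mixtures (Wu and Yang, 2020) to random inputs. We work in the model of Section A.3. Let $\mu_0$ be the base mixing distribution, and let $P_\mu$ be the law of one trajectory under a finitely supported mixing distribution $\mu$.

**Lemma A.5.** *For $\nu\in\{2,3\}$, there is a Hilbert-space-valued map $\Psi_\nu$ on $\{b:\|b\|_{H_\infty}\le5\Delta\}$ whose derivatives satisfy*

$$
\|\mathrm D^i\Psi_\nu(b)[h_1,\dots,h_i]\|\lesssim\lambda^{\nu/2}e^{C\lambda}\prod_{a\le i}\frac{\|h_a\|}{\Delta},\qquad i=0,1,2.
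$$

*If $\mu$ is supported on $\{\|\beta\|_{H_\infty}\le3\Delta\}$ and has the same moments as $\mu_0$ of all orders below $\nu$, then*

$$
\operatorname{KL}(P_\mu\|P_{\mu_0})\le\sum_jp_j\Big\|\int\Psi_\nu(\beta-\beta_j)\,d(\mu-\mu_0)(\beta)\Big\|^2 .
$$

**Proof.** Let $X$ be the $T\times d$ matrix with rows $2\bar u_t'/\sigma$, where $u_t=0$ for $t<0$. Given the inputs and $\beta$, the vector $2y/\sigma$ has law $\mathcal N(X\beta,I)$. Denote its density by $\varphi_\beta$. Convexity and a Gaussian integral give

$$
\frac1{\sum_jp_j\varphi_{\beta_j}}\le\sum_j\frac{p_j}{\varphi_{\beta_j}},\qquad\int\frac{\varphi_\beta\varphi_{\tilde\beta}}{\varphi_{\beta_j}}=\exp\big\langle X(\beta-\beta_j),X(\tilde\beta-\beta_j)\big\rangle .
$$

Define $\Phi_\nu(x)=\bigoplus_{q\ge\nu}x^{\otimes q}/\sqrt{q!}$, so that $\langle\Phi_0(x),\Phi_0(\tilde x)\rangle=e^{\langle x,\tilde x\rangle}$. Given the inputs, the $\chi^2$ divergence is then at most

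$$
\sum_jp_j\Big\|\int\Phi_0\big(X(\beta-\beta_j)\big)\,d(\mu-\mu_0)(\beta)\Big\|^2 .
$$

The terms of degree below $\nu$ integrate to zero, so $\Phi_0$ may be replaced by $\Phi_\nu$. Let $\Psi_\nu(b)$ be the random element $\Phi_\nu(Xb)$, with the $L^2$ norm over the inputs. Averaging over the inputs and using $\operatorname{KL}\le\chi^2$ proves the second claim.

For the first claim, differentiate term by term. Since $q^4/q!\lesssim2^{q-\nu}/(q-\nu)!$,

$$
\|\mathrm D^i\Phi_\nu(Xb)[Xh_1,\dots,Xh_i]\|\lesssim\|Xb\|^{\nu-i}e^{\|Xb\|^2}\prod_{a\le i}\|Xh_a\| .
$$

For every $h$, the vector $Xh$ is centered Gaussian with $\mathbb E\|Xh\|^2\le4\|h\|^2/\tau^2$. Each of its fixed $L^q$ norms is therefore $\lesssim\|h\|/\tau$.

Finally, $\|Xb\|^2=u'Fu$ for a matrix $F\succeq0$ with $\operatorname{Tr}F\le100\lambda$ and $\|F\|\le100\Delta^2/\sigma^2\le1/16$. Hence

$$
\mathbb Ee^{4\|Xb\|^2}=\det(I-8F)^{-1/2}\le e^{800\lambda}.
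$$

By Hölder's inequality, the derivative has norm $\lesssim e^{C\lambda}\lambda^{(\nu-i)/2}\prod_a(\|h_a\|/\tau)$. Since $1/\tau=\sqrt\lambda/\Delta$, this is the stated bound. ∎
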